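# An infinite column of nonholonomic mobile robots can follow any route within a bounded distance

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper studies chains of nonholonomic mobile robots in which each robot holds a constant position in the body frame of its predecessor. In the linearized model of an infinite column, the relative attitudes stay uniformly bounded along an endless route only if the route has constant curvature. We show that the nonlinear column is far more flexible. For every $\varepsilon>0$ and every continuous reference, an infinite column can move in exact formation, with all relative attitudes of neighbours at most $\varepsilon$, while its leader stays within a bounded distance of the reference. The distance depends only on $\varepsilon$ and the spacing. If the reference is smooth and has sufficiently small curvature, the leader also matches its heading and relative speed within $\varepsilon$. In that case, on a compact time interval, all velocities and inputs are bounded uniformly over the column. These motions, including the initial configuration, are planned from the whole reference, and collisions are not considered. We also prove two obstructions, one for columns that start aligned and one for chains with a lateral offset.

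## 1 Introduction

A common way to specify a formation of wheeled robots is to give each follower a fixed position in the frame of its parent. He and Geng [1] use this specification on directed acyclic graphs, with the aim of allowing an arbitrary reference trajectory. Since a follower cannot slide sideways, its heading relative to its parent is then forced. This angle, the *adjoint attitude*, is a function of the curvature of the parent's route.

Each edge of the graph therefore differentiates the route once. This raises a question about feasibility, before any controller is chosen: **which references can a formation of unlimited depth follow while all its adjoint attitudes stay small?**

Several lines of work are related to this question. Consolini et al. [2] study how speed and curvature limits restrict the paths of hierarchical formations, and they let each follower move on an arc in its parent's frame. Recent results on lateral string stability [3, 4] concern vehicles that steer along recorded paths. A column with constant offsets has the kinematics of a train of trailers, whose motion can be computed from the route of the last trailer [5, 6]. That computation gives no bound on the hitch angles that is uniform in the number of trailers.

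Infinite chains arise in the geometry of bicycle tracks. Levi and Tabachnikov [8] describe Finn's unicycle tracks [7] by an infinite linkage and prove that the tracks oscillate more and more. Molodyk [9] proves that they cannot remain graphs unless they are straight. The well-behaved infinite examples known to us are special curves, such as lines, circles, Wagon's numerically constructed spiral [10], and the hairpin and oval of Menezes [11]. We know of no result that lets an infinite chain approximate a prescribed route with uniformly bounded angles.

The contributions of this paper are as follows.

- **Obstructions.** Suppose that the adjoint attitudes stay bounded away from $\pm\pi/2$. An infinite column that is aligned at one instant moves straight forever (Theorem 1). An infinite chain with an oblique offset, on a route of infinite length in both directions, can turn to only one side if its adjoint attitudes stay below an explicit threshold (Theorem 2).
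- **Position tracking.** An infinite column can nevertheless follow every continuous reference within a bounded distance, with arbitrarily small adjoint attitudes (Theorem 3).
- **Pose tracking.** If the reference is smooth and turns gently, the leader can also match its heading and speed (Theorem 4). On a compact time interval, the velocities and inputs of all robots then have a common bound (Theorem 5).

The construction borrows two ideas. The first is the gluing of translating solutions along common asymptotes, which Angenent and You [12] used for the curve shortening flow; see also [13]. The second is the translating hairpin of Lemma 3. As we recall it, this curve and its construction by monotone iteration appear in [11]. We claim no novelty for that lemma and include a proof. The new steps are a gluing estimate for the discrete chain that is uniform in the number of hairpins, and an argument that removes the resulting folds from the leader's route.

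Section 2 gives the preliminaries and states the problem. Section 3 proves the five theorems. Section 4 gives examples, and Section 5 concludes.

## 2 Preliminaries and Problem Formulation

We identify the plane with $\mathbb C$. The main notation is listed below.

| Symbol | Description |
|---|---|
| $p_j,\theta_j,\kappa_j$ | Position, heading and route curvature of robot $j$ |
| $c=\bar x+i\bar y$ | Offset of a robot in its predecessor's frame |
| $\alpha_j$ | Adjoint attitude $\theta_{j+1}-\theta_j$ |
| $\mathcal T(K)$ | Tracks with curvature at most $K$ in absolute value |
| $T,\ P$ | Maps to the next and the previous track of a column |
| $d$ | Fréchet distance |

### 2.1 Chain formations

Robots $j=0,1,2,\dots$ obey
$$\dot p_j=v_je^{i\theta_j},\qquad \dot\theta_j=\omega_j,\qquad \dot v_j=u_{xj},\qquad \dot\omega_j=u_{\theta j}. \tag{1}$$
Robot $0$ is the leader. The formation constraint is
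$$p_{j+1}=p_j+ce^{i\theta_j},\qquad c=\bar x+i\bar y,\quad \bar x\neq0. \tag{2}$$
With $\kappa_j=\omega_j/v_j$, differentiation gives
$$v_{j+1}e^{i\alpha_j}=v_j(1+ic\kappa_j). \tag{3}$$
Thus $\tan\alpha_j=\bar x\omega_j/(v_j-\bar y\omega_j)$, which is the adjoint attitude formula of [1].

**Definition 1.** Let $0<a<\pi/2$. An *$a$-formation* is a smooth solution of (1) and (2) on a time interval, with $v_j>0$ and $|\alpha_j|\le a$ for all $j$ and all times. It is a *column* with spacing $\ell$ if $c=\pm\ell$.

Reversing time and adding $\pi$ to all headings replaces $c$ by $-c$. After scaling, we may therefore take $c=1$ in every proof about columns. Then $\alpha_j=\arctan\kappa_j$.

### 2.2 Tracks

A *track* is an oriented regular $C^1$ curve of infinite length in both directions. Let $\mathcal T(K)$ be the set of tracks whose heading is $K$-Lipschitz in arclength.

A *local limit* of a sequence of tracks is a subsequential $C^1_{\rm loc}$ limit of their arclength parametrizations, after arbitrary translations of the parameter and of the plane. By the Arzelà–Ascoli theorem, a sequence in $\mathcal T(K)$ has a local limit in $\mathcal T(K)$ for every choice of base points.

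In a column, the track following $\gamma$ is $T\gamma=\gamma+e^{i\theta}$, where $\theta$ is the heading of $\gamma$. The next lemma collects the elementary properties of the inverse map. A *forward chord* of $\gamma$ is a vector $\gamma(t')-\gamma(t)$ with $t'\ge t$.

**Lemma 1.** *Let $\Gamma\in\mathcal T(K)$, $K\le1/5$, have arclength $S$ and heading $\Theta$. The equation*
$$d\theta/dS=\sin(\Theta-\theta) \tag{4}$$
*has exactly one solution on $\mathbb R$ with $|\Theta-\theta|\le\pi/3$. Put $\alpha=\Theta-\theta$ and $P\Gamma=\Gamma-e^{i\theta}$.*

*(a) We have $|\sin\alpha|\le K$ and $\inf\Theta\le\theta\le\sup\Theta$. The track $P\Gamma$ has heading $\theta$ and curvature $\tan\alpha$. It lies in $\mathcal T(1/4)$, has $1$-Lipschitz curvature, and has one more derivative than $\Gamma$.*

*(b) $TP\Gamma=\Gamma$. Also $PT\gamma=\gamma$ if $\gamma$ is smooth and $\gamma,T\gamma\in\mathcal T(1/5)$.*

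*(c) $P$ commutes with local limits.*

*(d) A closed convex set that contains all forward chords of $\Gamma$ contains those of $P\Gamma$.*

*Proof.* Equation (4) reads $\alpha'=\Theta'-\sin\alpha$. The solution with $\alpha(S_0)=0$ satisfies the two inequalities in (a) for $S\ge S_0$. Solutions in $[-\pi/3,\pi/3]$ approach each other at exponential rate at least $1/2$. Letting $S_0\to-\infty$ gives existence, and the same contraction gives uniqueness.

We have $d(P\Gamma)/dS=\cos\alpha\,e^{i\theta}$. Hence the curvature is $\tan\alpha$, and its arclength derivative is $\sec^3\alpha\,(\Theta'-\sin\alpha)$. This proves (a). Uniqueness and compactness give (b) and (c).

Finally, parametrize both curves by the arclength $s$ of $\gamma=P\Gamma$. Then $\gamma+\gamma'=\Gamma$, so $\gamma(s)=\int_0^\infty e^{-u}\Gamma(s-u)\,du$. Each forward chord of $\gamma$ is thus an average of forward chords of $\Gamma$. ∎

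A *matching* of two curves $\gamma,\tilde\gamma$ is an increasing homeomorphism $h$ of $\mathbb R$. Its *error* is $\sup|\gamma\circ h-\tilde\gamma|$. The Fréchet distance $d(\gamma,\tilde\gamma)$ is the infimum of these errors, and it satisfies the triangle inequality.

**Lemma 2.** *For every $\eta>0$ there is $e>0$ such that the following hold whenever $\Gamma,\tilde\Gamma\in\mathcal T(1/4)$ are matched with error at most $e$.*

*(a) With arclength measured from any pair of matched points, the tracks are $\eta$-close in $C^1$ on $[-1/\eta,1/\eta]$.*

*(b) If both lie in $\mathcal T(1/5)$, the headings of $P\Gamma$ and $P\tilde\Gamma$ at matched parameters differ by at most $\eta$.*

*(c) If $\Gamma\in\mathcal T(K)$ and $\tilde\Gamma$ has $1$-Lipschitz curvature, then $\tilde\Gamma\in\mathcal T(K+\eta)$.*

*Proof.* In $\mathcal T(1/4)$, an arc of length at most $2$ has a chord of at least half its length. In arclength parameters, continuity of $h$ therefore gives
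$$|h(t)-h(t')|\le2(|t-t'|+2e)\quad\text{whenever }|t-t'|+2e<1.$$
Take a sequence of pairs with $e\to0$ and $h(0)=0$. A subsequence of the matchings converges locally uniformly to a nondecreasing Lipschitz map $h$, and the limit tracks satisfy $\Gamma\circ h=\tilde\Gamma$. Both have unit speed, so $h$ is the identity.

This proves (a) by contradiction. Part (b) follows in the same way from Lemma 1(c). For (c), note that $1$-Lipschitz curvatures converge locally uniformly. ∎

We also use *normal coordinates*. Let $\tilde\gamma$, with arclength $s$, be matched with $\gamma\in\mathcal T(K)$ with error at most $e$ and heading differences at most $\eta\le1/2$. Suppose that $Ke$ is small. On the arc of $\gamma$ of length $6e$ centred at the matched point, the squared distance to $\tilde\gamma(s)$ is strictly convex. It has an interior minimum, at arclength $\sigma(s)$. With $\beta=\tilde\theta(s)-\theta(\sigma)$, we obtain
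$$\tilde\gamma(s)=\gamma(\sigma)+i\phi e^{i\theta(\sigma)},\qquad \phi'=\sin\beta,\qquad \sigma'=\frac{\cos\beta}{1-\kappa\phi}, \tag{5}$$
where $|\phi|\le e$ and $|\beta|\le\eta+3Ke$. In particular, $\sigma$ is again a matching.

### 2.3 Problem formulation

Given $\varepsilon>0$ and a reference $r(t)$, we seek an infinite $\varepsilon$-formation whose leader stays near $r$. Constraint (2) must hold exactly, and the initial configuration may be chosen. Truncation then gives finite formations with bounds independent of the number of robots.

**Remark 1.** The linearized column is $\kappa_{j+1}=\kappa_j+\kappa_j'$. If all $\kappa_j$ are bounded on $\mathbb R$ by one constant, then $\kappa_0=G_j*\kappa_j$, where $G_j(s)=s^{j-1}e^{-s}/(j-1)!$ for $s\geq0$. Since $\|G_j'\|_{L^1}=2\max G_j\to0$, the curvature $\kappa_0$ is constant. So the linear model allows only lines and circles.

## 3 Formation Motion Design

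We first give the obstructions. We then treat position tracking, pose tracking and the size of the inputs.

### 3.1 Obstructions

**Theorem 1 (Aligned Start).** *For each $a<\pi/2$ there is $C_a$ with the following property. Let a column with $N\geq1$ followers be an $a$-formation, and suppose that all $\alpha_j$ vanish at some instant. If the leader travels a distance $s$ between that instant and time $t$, then*
$$|\alpha_0(t)|\le4a\,2^{-N}e^{C_as/\ell}.$$
*Hence, if an infinite column is an $a$-formation and is aligned at one instant, its leader always moves straight. This applies whenever the leader's route contains a straight segment.*

*Proof.* By (3), for $j\le N-2$,
$$\Big|\frac{d\alpha_j}{ds}\Big|=|\tan\alpha_{j+1}-\sin\alpha_j|\prod_{k\le j}\sec\alpha_k .$$
Put
$$\Pi=\prod_{k\ge0}\sec(2^{-k}a),\qquad C_a=\Pi\Big(2+\frac{2\tan a}{a}\Big),\qquad B_j(s)=a2^{j+2-N}e^{C_as}.$$
Initially $|\alpha_j|<B_j$ for all $j$. Suppose that equality first occurs at index $j$. Then $B_j\le a$, so $j\le N-2$. At that point $|\alpha_k|\le2^{k-j}a$ for $k\le j$, and $|\alpha_{j+1}|\le2B_j$. Hence
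$$|d\alpha_j/ds|\le\Pi\Big(1+\frac{2\tan a}{a}\Big)B_j<B_j',$$
which is impossible at a first contact. For an infinite column, let $N\to\infty$. ∎

**Theorem 2 (Lateral Offset).** *Let $\bar x\bar y\ne0$ and $a<\min\{\pi/2,\ 2\arctan|\bar y/\bar x|\}$. In an infinite $a$-formation whose leader's route has infinite length in both directions, $\bar y\omega_0\le0$ at all times.*

*Proof.* By reflection, assume $\bar y>0$. Put $Q(\kappa)=|1+ic\kappa|^2$ and $\kappa_*=2\bar y/|c|^2$. Since $Q\ge\bar x^2/|c|^2$, every robot's route has infinite length in both directions.

For $\kappa>0$, the angle $|\arg(1+ic\kappa)|$ is increasing, and it equals $2\arctan|\bar y/\bar x|$ at $\kappa_*$. So there is $K<\kappa_*$ with $\kappa_j\le K$ for all $j$. By (3),
$$\kappa_{j+1}=\frac{\kappa_j+\bar x\kappa_j'/Q(\kappa_j)}{\sqrt{Q(\kappa_j)}},$$
where the prime is the arclength derivative along route $j$.

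Let $k_j=\sup\kappa_j$. A smooth function on $\mathbb R$ that is bounded above has a maximizing sequence along which its derivative tends to zero. Hence $k_{j+1}\ge k_j/\sqrt{Q(k_j)}$. If $k_0>0$, then $\max_{[k_0,K]}Q<1$, so $k_j$ grows geometrically. This contradicts $k_j\le K$. ∎

For $|\bar y|<|\bar x|$ the threshold is sharp, since all robots can run on one circle of curvature $\kappa_*$.

### 3.2 Position tracking

The building block is a U-shaped track that $T$ merely translates.

**Lemma 3 (Hairpin).** *For $L\ge10$ there is a smooth $f:(0,\pi)\to[L-2,L+2]$ with the following property. The track $H$ with heading $\theta\in(0,\pi)$ and curvature $F(\theta)=\sin\theta/f(\theta)$ satisfies $TH=H+V$, up to reparametrization, for some $V>0$. Moreover, $2LV\to1$ as $L\to\infty$.*

*Proof.* For measurable $f$ with values in $[L-2,L+2]$, define $A=A_f(\theta)$ and $\mathcal Sf$ by
$$\int_\theta^{\theta+A}f=\sin\theta,\qquad \mathcal Sf(\theta)=\sin\theta\cot A. \tag{6}$$
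This is possible, with $0<A\le\sin\theta/(L-2)<\pi-\theta$. The operator $\mathcal S$ preserves order. Let $\bar f=\sin\theta/A$ be the mean of $f$ on $[\theta,\theta+A]$. Since $1-A^2/2\le A\cot A\le1$,
$$\bar f-\tfrac12A\sin\theta\le\mathcal Sf\le\bar f\le L+2.$$

For $f_0=L-2\cos\theta$ we have $f_0'\ge\sin\theta$ on $[\theta,\theta+A]$. Hence $\bar f_0\ge f_0(\theta)+\frac12A\sin\theta$, and so $\mathcal Sf_0\ge f_0$. The iterates of $f_0$ increase to a limit $f$, which is a fixed point by dominated convergence. The function $A_f$ is continuous and has one more derivative than $f$. Therefore $f$ is smooth.

Define $H$ by $H'(\theta)=f(\theta)(\cot\theta+i)$. Its curvature is $F=\tan A$, so $TH$ has heading $g(\theta)=\theta+A$. By (6), $f(g)g'=f+\cos\theta$. Thus $g$ is a diffeomorphism of $(0,\pi)$ with bounded derivative.

Again by (6), $TH(\theta)$ and $H(g(\theta))$ have the same imaginary part. They also have the same heading, so they differ by a real constant $V$. Evaluating at $\pi/2$ gives
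$$V=\int_0^{A(\pi/2)}f(\pi/2+u)\tan u\,du=\frac{1+o(1)}{2L}.\qquad∎$$

Computing the curvature of $TH$ with (4) gives
$$F(g(\theta))=g'(\theta)\sin(g(\theta)-\theta). \tag{7}$$

The hairpin has two horizontal asymptotes at distance $w=\int_0^\pi f$. Its *tip* is $H(\pi/2)$. On either tail, let $\xi$ be the horizontal distance from the tip and $U(\xi)$ the distance from the asymptote. Then $d\log\sin\theta/d\xi=-1/f$ and $|U'|=|\tan\theta|$. Put $\lambda=1/(L+2)$. Since $F'$ is bounded, for $\xi\ge L$ we have
$$|U^{(k)}|\le Ce^{-\lambda\xi}\ \ (0\le k\le3),\qquad |U'|\ge e^{-\xi/(L-2)},\qquad |U''|\le\frac{(1+U'^2)|U'|}{L-2}. \tag{8}$$

The next lemma measures how fast $P$ can amplify an error. The value of its constant is essential.

**Lemma 4.** *Let $K\le1/5$ and $q>(1-K^2)^{-1/2}$. There is $d_0>0$ such that*
$$d(P\Gamma,P\tilde\Gamma)\le q\,d(\Gamma,\tilde\Gamma)$$
*for all $\Gamma,\tilde\Gamma\in\mathcal T(K)$ with $d(\Gamma,\tilde\Gamma)\le d_0$.*

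*Proof.* Put $\gamma=P\Gamma$ and $\tilde\gamma=P\tilde\Gamma$. Parametrize $\Gamma$ and $\tilde\Gamma$ by the arclengths of $\gamma$ and $\tilde\gamma$. Let $h$ match $\Gamma$ and $\tilde\Gamma$ with error at most $e$. Below, $o(1)$ denotes quantities that tend to zero with $e$, uniformly in the tracks.

By Lemma 2(b), $h$ matches $\gamma$ and $\tilde\gamma$ with position and heading errors $o(1)$. So (5) applies, and $\phi$, $\beta$ and $\sigma-h$ are all $o(1)$. We have
$$\tilde\Gamma(s)-\Gamma(\sigma)=e^{i\theta}(i\phi+e^{i\beta}-1)=e^{i\theta}\big(i(\phi+\phi')+O(\phi'^2)\big).$$
The left side is within $e$ of the chord $\Gamma(h)-\Gamma(\sigma)$. This chord therefore has length $O(e+|\phi|+|\phi'|)$. It makes an angle $o(1)$ with the tangent line of $\Gamma$ at $\sigma$. Taking components normal to that line gives
$$\cos\alpha\,|\phi+\phi'|\le e+o(1)\,(e+|\phi|+|\phi'|).$$

Let $\mu=\sup|\phi+\phi'|$. Since $\phi$ is bounded on $\mathbb R$,
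$$\phi(s)=\int_0^\infty e^{-u}(\phi+\phi')(s-u)\,du.$$
Thus $|\phi|\le\mu$ and $|\phi'|\le2\mu$, so $\mu\sqrt{1-K^2}\le e+o(1)(e+3\mu)$. For small $e$, the matching $\sigma$ has error at most $\mu\le qe$. ∎

From now on, fix $L\ge20$ so large that $1/(L-9)\le\varepsilon$, that $V\le1/20$, and that there is $q$ with
$$(1-K_1^2)^{-1/2}<q<e^{4\lambda V/3},\qquad K_1=\frac1{L-3}. \tag{9}$$
This is possible because the logarithms of the two outer terms are asymptotic to $1/(2L^2)$ and $2/(3L^2)$.

**Definition 2.** A *zigzag* is a path of horizontal legs and vertical steps, given by numbers with
$$(-1)^k(x_k-x_{k-1})\ge0,\qquad y_{k+1}-y_k=\pm w.$$
Leg $k$ runs from $x_{k-1}+iy_k$ to $x_k+iy_k$, and step $k$ continues to $x_k+iy_{k+1}$. The index ranges over an interval of integers. A first or last leg, if present, extends to infinity. A leg is *reversing* if the steps before and after it have opposite directions.

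Given a zigzag $Z$ and a large constant $b$, we define model tracks $M_n$ for $n\ge0$. Replace step $k$ by a copy of $H$ that arrives along $y=y_k$, leaves along $y=y_{k+1}$, and has its tip at abscissa
$$x_k+(-1)^k(b+nV).$$
The copy is obtained by translation and by reflections in the coordinate axes, all of which commute with $T$.

Along a finite leg $k$, the two tips are at horizontal distance
$$\Lambda=|x_k-x_{k-1}|+2(b+nV).$$
Their tails are graphs $y_k+u_1(x)$ and $y_k+u_2(x)$. Join them by the graph
$$y=y_k+\chi(\xi_1-2\Lambda/3)\,u_1+\chi(\xi_2-2\Lambda/3)\,u_2.$$
Here $\xi_1,\xi_2$ are the horizontal distances from the tips. The function $\chi$ is a fixed smooth cutoff, equal to $1$ on $(-\infty,-1]$ and to $0$ on $[0,\infty)$. Tails along infinite legs are left unchanged.

Thus $M_n$ consists of exact *hairpin pieces*, joined by *middle pieces* over the middle thirds between tips. In what follows, $b$ is taken sufficiently large, depending only on $L$ and $q$.

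**Lemma 5.** *The following hold for every zigzag and every $n\ge0$, with $C$ depending only on $L$.*

*(a) $M_n,TM_n\in\mathcal T(1/(L-2))$, and $d(M_0,Z)\le b+2w$.*

*(b) $d(TM_n,M_{n+1})\le e_n:=Ce^{-4\lambda(b+nV)/3}$.*

*(c) On the middle pieces of reversing legs, $M_n$ has $|\kappa|\le Ce^{-\lambda\Lambda/3}$. Elsewhere it has $|\kappa|\le|\sin\theta|/(L-4)$.*

*Proof.* Put $E=e^{-2\lambda\Lambda/3}$. Consider a middle third enlarged by five units at each end. There, by (8), both $u_1$ and $u_2$ are $O(E^{1/2})$ in $C^3$, and the model is $y_k+u_1+u_2+O(E)$ in $C^3$. The curvatures of $M_n$ and $TM_n$ are therefore $O(E^{1/2})$ there. Elsewhere both curves are arcs of hairpins. This proves the curvature bounds in (a) and the first part of (c).

To compare $M_0$ with $Z$, match points of equal abscissa along each leg, and match each excursion around a tip with the corresponding step. The error is at most $b+2w$.

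For (b), take a rightward leg. The map $T$ sends a small graph $u$ to a graph $\hat u$ with
$$\hat u(x+1)=u(x)+u'(x)+O(\|u\|_{C^2}^2).$$
Hence, near the middle third, $TM_n$ is the graph of $y_k+\hat u_1+\hat u_2+O(E)$. By Lemma 3, $\hat u_1$ and $\hat u_2$ are exactly the tails used in $M_{n+1}$. So the two graphs differ by $O(E)$, and away from the middle thirds the two curves coincide. Match equal abscissae and use $\Lambda\ge2(b+nV)$.

The second part of (c) is clear on hairpin pieces. On a leg that is not reversing, $u_1'$ and $u_2'$ have the same sign. By (8),
$$|u_1'+u_2'|=|u_1'|+|u_2'|\ge e^{-\Lambda/(2L-4)}.$$
Since $L>14$, this dominates $E$ as $b\to\infty$. The last inequality in (8) then gives $|y''|\le|y'|/(L-4)$ on the middle piece. Finally, $|\kappa/\sin\theta|\le|y''/y'|$. ∎

By (9), the gluing errors decay faster than $P$ amplifies them. This lets us correct the models to an exact column.

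**Lemma 6 (Gluing Lemma).** *Put $\Delta_n=\sum_{k\ge n}q^{k-n+1}e_k$. For $0\le n\le N$, the track $\gamma_n^N=P^{N-n}M_N$ is defined and lies in $\mathcal T(K_1)$, and*
$$d(\gamma_n^N,M_n)\le\Delta_n,\qquad d(\gamma_0^N,\gamma_0^n)\le q^n\Delta_n. \tag{10}$$
*Along a subsequence $N\to\infty$, these tracks converge locally to smooth tracks $T^n\gamma_Z\in\mathcal T(K_1)$, where $d(\gamma_Z,Z)\le b+2w+1$.*

*Proof.* By (9), $\Delta_n$ is a constant multiple of $e_n$. So $q^n\Delta_n$ decreases geometrically, and $\Delta_0\to0$ as $b\to\infty$.

We use downward induction on $n$, the case $n=N$ being clear. The induction hypothesis and Lemma 5 give $d(\gamma_{n+1}^N,TM_n)\le\Delta_{n+1}+e_n$. Since $PTM_n=M_n$, Lemma 4 yields
$$d(\gamma_n^N,M_n)\le q(\Delta_{n+1}+e_n)=\Delta_n.$$
Lemmas 1(a), 2(c) and 5(a) now show that $\gamma_n^N\in\mathcal T(K_1)$. This closes the induction. Applying Lemma 4 another $n$ times gives the second inequality in (10).

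Write $\gamma_0^N$ in normal coordinates over $M_0$, and parametrize it by the arclength $t$ of $M_0$. Then $|\gamma_0^N(t)-M_0(t)|\le2\Delta_0\le1$, and the speed lies in $[1/2,2]$. Each $\gamma_n^N=T^n\gamma_0^N$ inherits this parameter, with speed in $[1/2,2^{n+1}]$.

A diagonal subsequence converges locally uniformly, together with the headings, for every $n$. By Lemma 1(c), the limits satisfy $P\gamma_{n+1}=\gamma_n$. Since $P$ gains a derivative, they are all smooth. Take $\gamma_Z=\gamma_0$. ∎

**Theorem 3 (Position Tracking).** *For every $\varepsilon\in(0,1)$ there is $D$ with the following property. For every continuous $r:\mathbb R\to\mathbb C$ and either offset $c=\pm\ell$, there is an infinite $\varepsilon$-formation with*
$$|p_0(t)-r(t)|\le D\ell\qquad\text{for all }t.$$

*Proof.* Choose increasing times $t_k$, tending to $\pm\infty$ as $k\to\pm\infty$, such that each $r([t_k,t_{k+1}])$ has diameter at most $w$. Put
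$$x_k=\operatorname{Re}r(t_k)+(-1)^kw,\qquad y_0=\operatorname{Im}r(t_0).$$
Working outward from $k=0$, obtain each new $y_k$ from its neighbour by a step of size $w$ toward $\operatorname{Im}r(t_k)$. By induction, $|y_k-\operatorname{Im}r(t_k)|\le w$.

These numbers define a zigzag with $d(Z,r)\le3w$. By Lemma 6, the unit-speed track $\gamma_Z$ has a matching $h$ with $r$ of error at most $b+5w+2$. Replace $h$ by a smooth function with positive derivative, within distance $1$ of $h$.

Let $p_0=\gamma_Z\circ h$ and $p_j=T^jp_0$. Then $|\alpha_j|\le K_1\le\varepsilon$, and we may take $D=b+5w+3$. ∎

### 3.3 Pose tracking

The route $\gamma_Z$ is folded, so its heading is far from that of the reference. We remove the folds by applying $P$ a fixed number of further times. A hairpin serves as a barrier that keeps the curvature small during this process.

Let $F_*$ and $g_*$ be the functions of Lemma 3 for the parameter $L-6$, and put $F_*(0)=F_*(\pi)=0$. Then
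$$\frac{\sin\theta}{L-4}\le F_*(\theta)\le\frac{\sin\theta}{L-8}.$$
Let $\mathcal B$ be the set of tracks with Lipschitz heading that satisfy, possibly after reflection in the horizontal axis,
$$0\le\theta\le\pi,\qquad -F_*(\pi-\theta)\le\kappa\le F_*(\theta)\quad\text{a.e.}$$
This set is closed under local limits and is contained in $\mathcal T(1/(L-8))$.

If $|\kappa|\le C|\sin\theta|$ along a track, Gronwall's inequality shows that $\sin\theta$ either never vanishes or vanishes identically. In particular, $\mathcal B$ contains every track with $|\kappa|\le|\sin\theta|/(L-4)$.

**Lemma 7.** *$P\mathcal B\subset\mathcal B$.*

*Proof.* Horizontal lines are fixed by $P$, so let $\Gamma\in\mathcal B$ have heading $\Theta\in(0,\pi)$. Solve (4) forward from $\theta(S_0)=\Theta(S_0)$. Then $\theta$ stays in $(0,\pi)$. The function $z=\Theta-g_*(\theta)$ starts negative and satisfies
$$z'\le F_*(\Theta)-g_*'(\theta)\sin(\Theta-\theta).$$
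The right side is a smooth function of $(\theta,z)$, and by (7) it vanishes at $z=0$. So $z\le0$ by Gronwall's inequality.

Letting $S_0\to-\infty$ shows that $P\Gamma$ has curvature $\tan(\Theta-\theta)\le F_*(\theta)$. Reflection in the vertical axis gives the lower bound. ∎

**Lemma 8 (Straightening Lemma).** *For $R>0$ and $\eta\in(0,1)$ there is $m$ with the following property. If $\Gamma\in\mathcal B$ and all its forward chords lie within distance $R$ of the ray $[0,\infty)e^{i\psi}$, then the heading of $P^m\Gamma$ is everywhere within $\eta$ of $\psi$, modulo $2\pi$.*

*Proof.* By Lemmas 7 and 1(d), all $P^j\Gamma$ satisfy the same hypotheses. We may assume that their headings lie in $[0,\pi]$. The supremum $\mu_j$ of the heading of $P^j\Gamma$ is nonincreasing in $j$. So $\mu_j-\mu_{j+1}\le\pi/m$ for some $j<m$.

Let $\Theta$ and $\theta$ be the headings of $P^j\Gamma$ and $P^{j+1}\Gamma$, and put $z=\mu_j-\theta\ge0$. Since $\Theta-\theta\le z$, equation (4) gives $dz/dS\ge-z$. Choose $S_1$ with $z(S_1)\le4/m$. Then
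$$z\le4/\sqrt m\qquad\text{on }[S_1-\tfrac12\log m,\ S_1].$$
Thus $P^{j+1}\Gamma$ has an arc of length at least $\frac14\log m$ whose heading is within $4/\sqrt m$ of $\mu_j$. The chord of this arc is within $R$ of the ray. For $m$ large in terms of $R$ and $\eta$, this forces $\mu_j$ to be within $\eta$ of $\psi$, modulo $2\pi$.

The same argument applies to the infimum of the heading at some index $j'<m$. Both values lie in $[0,\pi]$, so they are close to the same representative of $\psi$. The heading of $P^m\Gamma$ lies between them. ∎

The models can violate the barrier only on reversing legs. For a gently turning reference, these legs can be made very long.

**Lemma 9.** *Let $\delta<1/(256w)$. For every $r\in\mathcal T(\delta)$ there is a zigzag $Z$ with $d(Z,r)\le C_0w$ whose reversing legs all have length at least $\frac12\sqrt{w/\delta}$. Here $C_0$ is an absolute constant. If both ends of $r$ are horizontal half-lines, $Z$ has finitely many legs.*

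*Proof.* Write $r=x+iy$ in arclength. Give the line $y=jw$ the direction $\varsigma=(-1)^j$.

We build $Z$ in stages. A stage starts at a time $t$ on one of these lines, $y=Y$, with $|y(t)-Y|\le w$ and $\varsigma x'(t)\ge0$. It ends at the first later time $t^+$ with $|y(t^+)-Y|=2w$, if there is one. We then take one step toward $r$. If the new line has $\varsigma x'(t^+)\ge0$, the next stage starts there. Otherwise we take a second step in the same direction and start there.

Each stage lasts at least $w$. To define the stages on all of $\mathbb R$, start at times tending to $-\infty$ and take a diagonal subsequence. This works because only finitely many lines are possible at each integer time, and the current line determines all later stages.

During a stage, $r$ stays in a strip of width $4w$. If $|y'|\ge1/2$ at some moment, then $|y'|\ge1/4$ for a time $1/(4\delta)$ on either side. Such a stage lasts at most $16w$. Every longer stage therefore has $\varsigma x'>1/2$ throughout.

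Number the legs so that the even ones point right. If step $k$ is taken at time $t$, put it at abscissa $x_k=x(t)+8(-1)^kw$. The preceding paragraph gives $(-1)^k(x_k-x_{k-1})\ge0$. It also gives $d(Z,r)=O(w)$, because long stages can be matched by abscissa and all other pieces have size $O(w)$.

A reversing leg belongs to a stage. At each end of that stage, $y'$ is zero or has the sign of the adjacent step. So $y'$ vanishes somewhere in the stage. Since $y$ changes by at least $w$ and $|y''|\le\delta$, the stage lasts at least $\sqrt{w/\delta}>16w$. This gives the length bound.

Finally, no stage ends in the interior of a horizontal half-line of $r$, which proves the last assertion. ∎

**Theorem 4 (Pose Tracking).** *For every $\varepsilon\in(0,1)$ there are $\delta>0$ and $D$ with the following property. Let $r$ be a smooth unicycle motion on an interval $I$, with heading $\psi$, speed $v_r>0$ and $\ell|\dot\psi|\le\delta v_r$. For either offset $c=\pm\ell$, there is an infinite $\varepsilon$-formation on $I$ with*
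$$|p_0-r|\le D\ell,\qquad|\theta_0-\psi|\le\varepsilon,\qquad|v_0/v_r-1|\le\varepsilon.$$

*Proof.* If the route of $r$ has an end at finite length, prolong it by an arc of curvature $\delta$ and a horizontal half-line. Thus $r\in\mathcal T(\delta)$.

Let $Z$ be the zigzag of Lemma 9. By Lemma 6, $\gamma_Z$ is matched with $r$ with error at most a constant $D_1$ that does not depend on $\delta$. Take $m$ from Lemma 8 with $R=2D_1$ and $\eta=\varepsilon/4$. We claim that, for all sufficiently small $\delta$:

(i) the tracks $P^j\gamma_Z$, $0\le j\le m$, are defined and lie in $\mathcal T(1/(L-9))$;

(ii) the headings of $P^m\gamma_Z$ and $r$ at matched parameters differ by at most $\varepsilon/2$.

Consider any sequence of references $r^\nu$ with $\delta_\nu\to0$. Write $M_n^\nu$ and $\gamma^\nu$ for the corresponding models and tracks $\gamma_Z$. It suffices to prove (i) and (ii) for large $\nu$.

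*Step 1: every local limit of $\gamma^\nu$ lies in $\mathcal B$.* The lengths of the reversing legs tend to infinity. By Lemma 5(c), for fixed $n$, every local limit of $M_n^\nu$ satisfies $|\kappa|\le|\sin\theta|/(L-4)$ and so lies in $\mathcal B$. By Lemmas 1(c) and 7, every local limit of $P^nM_n^\nu$ lies in $\mathcal B$ too.

Let $\eta>0$. By (10) and Lemma 2(a), there is $n$, independent of $\nu$, such that every arc of $\gamma^\nu$ of length $1/\eta$ is $\eta$-close in $C^1$ to an arc of $P^nM_n^\nu$. Since $\mathcal B$ is closed under local limits, Step 1 follows.

*Step 2: proof of (i).* Suppose that $P^j\gamma^\nu\in\mathcal T(1/(L-9))$ for large $\nu$ and that its local limits lie in $\mathcal B$. This holds for $j=0$. Then $P^{j+1}\gamma^\nu$ is defined and has $1$-Lipschitz curvature. Its local limits lie in $\mathcal B\subset\mathcal T(1/(L-8))$. Hence it lies in $\mathcal T(1/(L-9))$ for large $\nu$. Induction up to $m$ proves (i).

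*Step 3: proof of (ii).* Suppose that (ii) fails along a subsequence, and centre the curves at points of failure. After passing to a further subsequence, $r^\nu$ converges to a line with some heading $\psi_\infty$, and $\gamma^\nu$ converges to some $\Gamma\in\mathcal B$.

A bounded arc of $\gamma^\nu$ through the base point is matched with an arc of $r^\nu$ of bounded diameter. That arc has bounded length because $\delta_\nu\to0$. Hence all forward chords of $\Gamma$ lie within $2D_1$ of the ray $[0,\infty)e^{i\psi_\infty}$. By Lemma 8, the heading of $P^m\Gamma$ is within $\varepsilon/4$ of $\psi_\infty$. By Lemma 1(c), this contradicts the failure of (ii).

*Step 4: the motion.* Let the leader run on $\gamma=P^m\gamma_Z$. By (i) and Lemma 6, every $T^j\gamma$ lies in $\mathcal T(1/(L-9))$. So $|\alpha_j|\le\varepsilon$ for all $j$.

Each application of $P$ moves points by one unit. Hence $\gamma$ is matched with $r$ with error at most $D=D_1+m$. Decrease $\delta$ so that $D\delta$ is small compared with $\varepsilon$, and write $\gamma$ in the normal coordinates (5) over $r$. Then
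$$|\phi|\le D,\qquad|\beta|\le\varepsilon/2+3D\delta\le\varepsilon,\qquad|1/\sigma'-1|\le\varepsilon.$$
At time $t$, place the leader at the point of $\gamma$ that corresponds under $\sigma$ to $r(t)$. This timing is smooth on $I$ by the implicit function theorem, and the three required bounds follow. ∎

**Remark 2.** The construction concerns routes, so their timing can be changed afterwards. The reference may stop or back up along its route, and all robots then stop or back up together.

### 3.4 Bounded inputs

Small adjoint attitudes alone would allow the speeds to grow geometrically along the column. On a finite horizon, the motions constructed above avoid this.

**Theorem 5 (Bounded Inputs).** *If $I$ is compact, the formation in Theorem 4 can be chosen so that*
$$\sup_{j\ge0}\ \sup_{t\in I}\ \big(|v_j|+|\omega_j|+|u_{xj}|+|u_{\theta j}|\big)<\infty.$$
*The bound depends on $\varepsilon$, $\ell$ and the reference.*

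*Proof.* By Lemma 9, $Z$ has finitely many legs. If it is a line, the column is straight and there is nothing to prove. Otherwise, use the common parameter from the proof of Lemma 6, and fix a value $t_*$ before the part used on $I$.

Match each $\gamma_n^N$ with $M_n$ with error at most $2\Delta_n$, using normal coordinates for $n=0$. Let $z_n\in M_n$ be the point matched with $\gamma_n^N(t_*)$, so that $z_0=M_0(t_*)$. We first show that $z_n$ eventually passes all the hairpins.

By Lemma 2(a), matched headings are uniformly close when $b$ is large. Applying $T$ and then the matching of Lemma 5(b) therefore gives a second matching of $\gamma_{n+1}^N$ with $M_{n+1}$. For large $b$, both matchings have error at most $1/100$.

By the chord bound in the proof of Lemma 2, the arclength between the two matched points never lies in $(1/25,2]$. It is continuous, and it is at most $1/25$ far out on the last tail. So it is at most $1/25$ everywhere. Thus $z_{n+1}$ is obtained from $z_n$ by applying $T$ and the matching of Lemma 5(b), up to an arclength error of $1/25$.

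On a hairpin piece, (6) shows that $T$ advances a point, relative to the translated hairpin, by the arclength
$$\int_\theta^{\theta+A}\frac{f(u)}{\sin u}\,du\ge\frac{L-2}{L-1}>0.9.$$
On a middle piece, it advances the abscissa by more than $0.9$. In the corresponding frames, the ends of these pieces move by less than $0.1$ per step.

Hence $z_n$ passes the finitely many bounded pieces in a number of steps bounded independently of $N$. For $n_0\le n\le N$, with $n_0$ independent of $N$, it lies on the last tail at horizontal distance at least $n/2$ from the tip.

By (8) and (10), the part $t\ge t_*$ of $\gamma_n^N$ then lies within $C\rho^n$ of a fixed horizontal line, for some $\rho<1$. The same holds for the limit $T^n\gamma_Z$.

On this part, the height $y(s)$ above the line has bounded third derivative, because the curvature is $1$-Lipschitz. Taylor's formula with increments $\rho^{n/3}$ and $2\rho^{n/3}$ gives $|y'|+|y''|\le C\rho^{n/3}$. Since $y'=\sin\theta$ and $y''=\kappa\cos\theta$, the curvatures $\kappa_j$ decay geometrically in $j$, uniformly on $I$.

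It follows that $v_j=v_0\prod_{k<j}\sqrt{1+\kappa_k^2}$ is bounded. Then $\omega_j=v_j\kappa_j$ and $\dot\alpha_j=\omega_{j+1}-\omega_j$ decay geometrically. Finally,
$$u_{xj}=v_j\Big(\frac{\dot v_0}{v_0}+\sum_{k<j}\kappa_k\dot\alpha_k\Big),\qquad u_{\theta j}=u_{xj}\kappa_j+v_j(1+\kappa_j^2)\dot\alpha_j$$
are bounded uniformly in $j$. ∎

## 4 Examples

**Example 1.** Let the reference run straight and then make a smooth, gentle lane change, on a compact time interval. By Theorem 1, no infinite column with adjoint attitudes bounded away from $\pm\pi/2$ can have its leader exactly on this route. If the lane change is gentle enough, Theorems 4 and 5 give an infinite column that follows it within $D\ell$, with small heading error and uniformly bounded inputs. The distance $D\ell$ does not depend on the width of the lane change.

**Example 2.** The formation in [1, Example 5] uses the offsets $-15+15i$, $-15-15i$ and $-15$. Repeat each offset indefinitely, and consider routes of infinite length in both directions.

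The first two offsets give the wings of a V. For each wing, the threshold in Theorem 2 is $\pi/2$, and the two wings forbid opposite turns. So an infinite V can only move straight, whatever bound $a<\pi/2$ is imposed.

The third offset gives a column. By Theorem 4, it can follow the endless slalom with heading $\psi(s)=\sin(\delta s/\ell)$, with heading error at most $\varepsilon<1$. The leader of a single wing cannot do this, since its heading is monotone.

The same slalom shows more generally that, among offsets with $\bar x\ne0$, pose tracking as in Theorem 4 is possible for every $\varepsilon$ exactly when $\bar y=0$.

## 5 Conclusion

We have asked which references a formation of unlimited depth can follow with small adjoint attitudes. Exact following already fails for a lane change. With a bounded position error, however, an infinite column can follow every continuous reference. For smooth, gently turning references it can also match heading and speed, with inputs bounded uniformly over the column on compact time intervals. A lateral offset rules out such pose tracking on endless routes.

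The constructed motions need room, since the folds in the track of robot $n$ grow linearly with $n$. They are planned from the whole reference and ignore collisions. The constants $D$ and $\delta$ come from compactness arguments and are not explicit. It remains open to find their best dependence on $\varepsilon$, to realize the motions with finite preview, and to decide what an oblique chain can follow above the threshold of Theorem 2.

## References

[1] X. He and Z. Geng, Trajectory tracking control for nonholonomic mobile robots under arbitrary reference input, arXiv:1912.11788.

[2] L. Consolini, F. Morbidi, D. Prattichizzo and M. Tosques, Steering hierarchical formations of unicycle robots, IEEE Conference on Decision and Control, 2007.

[3] S. Li, S. Darbha and Y. Zhou, Lateral string stability for vehicle platoons: formulation, definition, and analysis, arXiv:2605.01731.

[4] N. Kumar, S. Li and S. Darbha, Course-referenced lateral control of trail-following convoys: string stability and adaptive feedforward under load uncertainty, arXiv:2611.20320.

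[5] P. Rouchon, M. Fliess, J. Lévine and P. Martin, Flatness and motion planning: the car with n trailers, European Control Conference, 1993.

[6] B. Graf, G. Lapierre and P. Müllhaupt, Efficient flatness-based computation of trajectories for vehicles with many trailers, arXiv:2608.19915.

[7] D. Finn, Can a bicycle create a unicycle track?, College Mathematics Journal 33 (2002).

[8] M. Levi and S. Tabachnikov, On bicycle tire tracks geometry, hatchet planimeter, Menzin's conjecture and oscillation of unicycle tracks, arXiv:0801.4396.

[9] I. Molodyk, On the complexity of bicycle unitracks, arXiv:2510.10388.

[10] S. Wagon, A spiral bicycle track that can be traced by a unicycle, arXiv:2503.11847.

[11] D. M. Menezes, A noncircular oval with convex unit-tangent iterates, preprint. Cited from memory and not verified; no proof here depends on it.

[12] S. Angenent and Q. You, Ancient solutions to curve shortening with finite total curvature, arXiv:1803.01399.

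[13] J. M. S. Ma, Ancient solutions to the curve shortening flow spanning the halfplane, arXiv:2003.03018.
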